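\documentclass{amsart}
\usepackage{amssymb,amsthm}
\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\newcommand\R{{\mathbb R}}
\newcommand\F{{\mathcal F}}
\newcommand\pp{{\mathbf P}}
\newcommand\Deg{{\mathcal S}}
\newcommand\esp[1]{{\mathbf E}\left[#1\right]}
\newcommand\om{\omega}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title[Continuous stochastic recursions on the line]{Continuous stochastic recursions on the line: finite extensions and a random Sharkovsky theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $X\circ\theta=\varphi(X)$, where $\theta$ is an aperiodic ergodic shift and $\varphi$ is a continuous random map of a real interval. No monotonicity, compactness or independence is assumed. We show that if the equation can be solved on some stationary extension of the probability space, then it can be solved on an extension with at most two points per fibre. Moreover, every ergodic weak solution is a limit of ergodic solutions on finite extensions. We then determine exactly which sets of integers occur as the set of degrees of these finite solutions. This gives a complete Sharkovsky theorem for such random maps, whose forcing relation differs from the deterministic one. We also describe the obstruction to a solution on the original space, and treat a queue whose service requests depend continuously on the workload.
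\end{abstract}
\maketitle

\noindent\textbf{Keywords:} Stochastic recursions, Weak stationary solutions, Finite extensions, Sharkovsky's Theorem, Ergodic Theory.

\section{Introduction}

A queue observed at arrival times, or a population living in a random environment, is typically described by a relation $X_{n+1}=\varphi_n(X_n)$ in which the maps $\varphi_n=\varphi\circ\theta^n$ form a stationary ergodic sequence. An equilibrium of such a model is a random variable $X$ such that
\begin{equation}\label{eq:rec}
X\circ\theta=\varphi(X)\quad\mbox{a.s.}
\end{equation}
The classical ways of producing one are the scheme of Loynes \cite{Loynes}, for continuous non-decreasing maps, and the renovating events of Borovkov and Foss \cite{BF}.

Outside these settings, the probability space may have to be enlarged. Neveu \cite{Neveu} and Flipo \cite{Flipo} solved the loss queue by placing finitely many points above each sample (see also Lisek \cite{Lisek}). Anantharam and Konstantopoulos \cite{AK1,AK2} obtained \emph{weak} solutions for general continuous recursions under a tightness condition, but their limiting procedure does not describe the resulting extension. Moyal \cite{Moyal} set out to replace such limits by explicit finite extensions. His generalized backwards scheme does so when the images of a random set shrink to a finite set, and it leads to conditions for a solution on the original space and to bounds on the size of the extension. For a continuous map, however, the images of an interval are intervals, and their limit is finite only when it is a single point. This leaves three questions for continuous recursions. Does a finite extension exist as soon as a weak solution does? Do finite extensions account for all weak solutions? Which sizes can they have?

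We answer these questions when the state space is an interval of $\R$, bounded or not, $\varphi$ is continuous, and $\theta$ is ergodic and aperiodic. Call \emph{degree} of an ergodic weak solution the number of values it takes above each sample, so that degree one means a solution on the original space.
\begin{itemize}
\item If there is a weak solution, there is one of degree $1$ or $2$ (Theorem \ref{thm:exist}). Degree $1$ can be missing only if there is an invariant random open interval that carries no weak solution (Proposition \ref{pro:original}).
\item Every ergodic weak solution is a limit of ergodic solutions of finite degree (Theorem \ref{thm:dense}).
\item A non-empty set $S$ of positive integers is the set of finite degrees of some such recursion if and only if it obeys two rules (Theorem \ref{thm:degrees}). If $S$ contains $2^km$ with $m\ge3$ odd, it contains every multiple of $2^k$. If $2^k$ divides an element of $S$, then $S$ contains $2^k$ or $2^{k+1}$.
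\end{itemize}
For a deterministic map, degrees are periods of cycles, and the last question is answered by Sharkovsky's Theorem \cite{Shark}. Here the answer is different: $5$ forces $3$, whereas $2$ does not force $1$ and $4$ does not force $2$. Theorems \ref{thm:exist} and \ref{thm:dense} fail for discontinuous maps, and in dimension two (Examples 2 and 3). We also stress that (\ref{eq:rec}) does not require $X$ to be a function of the past, and our solutions may depend on the future of the input. This cannot be avoided: for $\varphi(x)=2x-\xi$ with $\xi$ bounded, the only solution is $\sum_{k\ge0}2^{-k-1}\xi\circ\theta^k$.

The closest earlier results belong to the theory of random dynamical systems. Ochs and Oseledets \cite{OO} showed that topological fixed point theorems fail for random maps. Kl\"unger \cite{Klunger} introduced finite invariant random sets as \emph{random periodic orbits}, and used covering intervals to prove partial forcing results, which give a period up to a factor two. Lemma \ref{lemma:two} below, and with it the case of Theorem \ref{thm:exist} where a compact random interval is invariant, is essentially his. Other versions of Sharkovsky's Theorem concern a map that is drawn at random once and then iterated \cite{Andres}, periodic strips of minimally forced maps \cite{FJJK}, and small random perturbations of a fixed map \cite{AM}. Random periodic orbits have also been constructed under hyperbolicity assumptions \cite{HLL}. To our knowledge, neither the classification of degrees nor the approximation theorem was known for a general ergodic input.

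Our deterministic models are the principle that a cycle without division creates chaos \cite{LMPY}, and Blokh's spectral decomposition and approximation of ergodic measures by cycles \cite{Blokh} (see also \cite{Ruette}). Those arguments use fixed points and the iterates of a single map, and neither is available here. We use instead the mass that a given weak solution assigns to the successive images of an interval. This mass never decreases, and once it exceeds $1/2$ it tends to $1$.

Section \ref{sec:prelim} fixes the framework. In Section \ref{sec:forwards} we solve (\ref{eq:rec}) inside an interval that covers its successor. Section \ref{sec:structure} describes the structure of an arbitrary ergodic weak solution. We deduce the existence and approximation theorems in Section \ref{sec:finite}, and the classification of degrees in Section \ref{sec:size}. Section \ref{sec:queue} is devoted to a queueing model and to the limits of the results.

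\section{Preliminary}
\label{sec:prelim}

Let $(\Omega,\F,\pp)$ be a standard probability space, $\theta$ an invertible, measure-preserving and ergodic transformation of it, and $E\subseteq\R$ an interval with more than one point. We write $\N^*=\{1,2,\dots\}$. Unless otherwise stated, we assume the following.
\begin{itemize}
\item[\textbf{(H1)}] $\theta$ is aperiodic or, equivalently, $\pp$ has no atom.
\item[\textbf{(H2)}] Each $\varphi_\om:E\to E$ is continuous, and $\om\mapsto\varphi_\om(x)$ is measurable for all $x$.
\end{itemize}
If (H1) fails, $\Omega$ is a finite cycle and the problem is the deterministic one. We set $\varphi^n_\om=\varphi_{\theta^{n-1}\om}\circ\dots\circ\varphi_\om$. A \emph{segment} is a non-empty compact subinterval of $E$, possibly a point. Whenever we select a point, it is the smallest or largest solution, in a random segment, of an equation that is continuous in the unknown. Such points are random variables (r.v.'s), since the extrema of a continuous function on a segment can be computed along a countable set.

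An \emph{extension} is an invertible probability-preserving system $(\Omega',\pp',\theta')$ having $(\Omega,\pp,\theta)$ as a factor. We regard $\varphi$ as defined on every extension. A \emph{weak solution} is a probability $\mu$ on $\Omega\times E$, with first marginal $\pp$, that is invariant under
$$T(\om,x)=(\theta\om,\varphi_\om(x)).$$
Writing $\mu(d\om,dx)=\pp(d\om)\mu_\om(dx)$, invariance means that
\begin{equation}\label{eq:inv}
\mu_\om\circ\varphi_\om^{-1}=\mu_{\theta\om}\quad\mbox{a.s.}
\end{equation}
If $X$ solves (\ref{eq:rec}) on an extension, the law of $(\om,X)$ is a weak solution, which is ergodic if the extension is. Since $\pp$ is ergodic, almost all ergodic components of a weak solution are weak solutions. The \emph{mass} of a set is its measure under the relevant $\mu_\om$. We denote
$$F_\om(x)=\mu_\om((-\infty,x]),\qquad q_\om(t)=\min\{x;\,F_\om(x)\ge t\}\in E,\quad 0<t<1.$$

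Recall that if $\mu$ is ergodic, a bounded function $w$ with $w\circ T\ge w$ is $\mu$-a.e.\ constant. Applied to $w(\om,x)=\mu_\om(\{x\})$, this gives the following.

\begin{lemma}\label{lemma:degree}
Let $\mu$ be an ergodic weak solution. Either $\mu_\om$ a.s.\ has no atom, or there is $c\in\N^*$ such that $\mu_\om$ is a.s.\ uniform on a set of $c$ points.
\end{lemma}

We call $c$ the \emph{degree} of $\mu$, with $c=\infty$ in the first case. A \emph{finite solution} is an ergodic weak solution of finite degree. By (\ref{eq:inv}), $\varphi_\om$ is then a bijection between the supports of $\mu_\om$ and $\mu_{\theta\om}$, so that $(\Omega\times E,\mu,T)$ is an extension of the kind built in \cite{Moyal}. We denote by $\Deg(\varphi)\subseteq\N^*$ the set of degrees of finite solutions.

We use two consequences of (H1). The first concerns induced systems. For an event $A$ of positive probability, let $r$ be the return time to $A$. Kac's formula reads
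\begin{equation}\label{eq:kac}
\esp{f}=\int_A\sum_{k=0}^{r-1}f\circ\theta^k\,d\pp .
\end{equation}
By Rokhlin's Lemma, for any $n_0$, every event of positive probability contains such an $A$ on which $r\ge n_0$, and then $\pp[A]\le1/n_0$. A r.v.\ $X$ on $A$ that solves the \emph{induced recursion} $X(\theta^{r(\om)}\om)=\varphi^{r(\om)}_\om(X(\om))$ extends to a solution of (\ref{eq:rec}), by setting $X(\theta^k\om)=\varphi^k_\om(X(\om))$ for $\om\in A$ and $k<r(\om)$. The same is true above $A$ in any extension.

The second consequence allows us to transfer examples from independent inputs.

\begin{lemma}\label{lemma:dye}
Let $p$ be the uniform law on a finite subset, with at least two elements, of a countable group $\Gamma$. There are an automorphism $\tau$ of $(\Omega,\F,\pp)$ and $\Gamma$-valued r.v.'s $\kappa$ and $\gamma$ such that:
\begin{itemize}
\item[(i)] the $\kappa\circ\tau^n$, $n\in\Z$, are independent with law $p$ and generate $\F$;
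\item[(ii)] for any Borel action of $\Gamma$, the maps $(\om,y)\mapsto(\tau\om,\kappa_\om y)$ and $(\om,y)\mapsto(\theta\om,\gamma_\om y)$ have the same invariant probabilities with marginal $\pp$, and the same ergodic ones.
\end{itemize}
In particular, for every $d\in\N^*$ there is an ergodic extension of the form $\Omega\times\{1,\dots,d\}$, with the uniform law on the fibres.
\end{lemma}

\begin{proof}
Dye's Theorem \cite{Dye} states that any two ergodic automorphisms of non-atomic standard probability spaces are orbit equivalent. Applied to $\theta$ and the Bernoulli shift with law $p$, it gives $\tau$ and $\kappa$ satisfying (i), where $\tau$ has a.s.\ the same orbits as $\theta$. Write $\theta\om=\tau^{n(\om)}\om$, and let $\gamma_\om$ be the value at time $n(\om)$ of the cocycle generated by $\kappa$ over $\tau$. The two maps in (ii) are bijections with the same orbits above an almost sure event, which proves (ii). For the last assertion with $d\ge2$, take $p$ uniform on $\Gamma=\Z/d\Z$, acting on itself. Over $\tau$, the successive positions are independent and generate the $\sigma$-field, so the extension is ergodic.
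\end{proof}

\section{A forwards scheme}
\label{sec:forwards}

A continuous map need not be monotonic, but its first passage inverse is. We can therefore run Loynes's scheme on this inverse, starting from the remote future. In the next lemma $\theta$ need not be ergodic, and only the restriction of $\varphi_\om$ to $J_\om$ is used.

\begin{lemma}\label{lemma:up}
Let $J=[a,b]$ be a random segment, and let $u\le v$ be r.v.'s in $J$ such that $\varphi(u)=a\circ\theta$ and $\varphi(v)=b\circ\theta$ a.s. Then (\ref{eq:rec}) has a solution $X$ on $\Omega$, with $u\le X\le v$.
\end{lemma}

\begin{proof}
For $y\in J_{\theta\om}$, set
$$g_\om(y)=\min\{x\in[u(\om),v(\om)];\,\varphi_\om(x)=y\}.$$
By the intermediate value theorem, $g_\om$ is well defined and non-decreasing. Let $X_0=a$ and $X_{n+1}(\om)=g_\om(X_n(\theta\om))$. Since $X_1\ge u\ge X_0$, the sequence is non-decreasing, by induction. It converges to some $X\in[u,v]$, and we let $n\to\infty$ in $\varphi(X_{n+1})=X_n\circ\theta$.
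\end{proof}

A random segment $J$ is \emph{covering} if $\varphi_\om(J_\om)\supseteq J_{\theta\om}$ a.s. The crossing may now go in either direction, and one additional sign keeps track of this (compare \cite{Klunger}).

\begin{lemma}\label{lemma:two}
Every covering segment carries a finite solution of degree $1$ or $2$.
\end{lemma}

\begin{proof}
Let $u_{-1}(\om)$ and $u_{1}(\om)$ be the smallest points of $J_\om$ that are mapped to the left and right endpoints of $J_{\theta\om}$, respectively. Set $\epsilon=1$ if $u_{-1}\le u_1$, and $\epsilon=-1$ otherwise. On $\Omega\times\{-1,1\}$ with uniform fibres, consider the shift $(\om,\eta)\mapsto(\theta\om,\eta')$, where $\eta'=\epsilon(\om)\eta$. Consider also the segment $\eta J_\om$ and the map $x\mapsto\eta'\varphi_\om(\eta x)$.

This map sends $u=\eta u_{-\eta'}$ and $v=\eta u_{\eta'}$ to the left and right endpoints of $\eta'J_{\theta\om}$, and $v-u=\epsilon(u_1-u_{-1})\ge0$. Lemma \ref{lemma:up} provides a solution $\hat X$ for it. Then $X=\eta\hat X\in J$ solves (\ref{eq:rec}) on $\Omega\times\{-1,1\}$. An ergodic component of the law of $(\om,X)$ is the required solution.
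\end{proof}

\section{Structure of weak solutions}
\label{sec:structure}

Throughout this section, $\mu$ is an ergodic weak solution, of degree $c\le\infty$.

\subsection{Divisions}
For $N\in\N^*$, define the \emph{blocks}
$$B^i_\om=\Bigl(q_\om\bigl(\tfrac{i-1}N\bigr),\,q_\om\bigl(\tfrac iN\bigr)\Bigr]\cap E,\qquad 1\le i\le N,$$
where $q_\om(0)=-\infty$ and $q_\om(1)=+\infty$. We say that $\mu$ is \emph{$N$-divisible} if, a.s., each block has mass $1/N$ and there is a permutation $\pi_\om$ such that
$$\varphi_\om(x)\in B^{\pi_\om(i)}_{\theta\om}\quad\mbox{for $\mu_\om$-a.e. }x\in B^i_\om,\quad 1\le i\le N.$$
In view of Lemma \ref{lemma:degree}, any $N$ disjoint intervals of mass $1/N$ coincide with the blocks up to null sets.

If $\mu$ is $N$-divisible, let $\Omega_N=\Omega\times\{1,\dots,N\}$, with uniform fibres and shift $\theta_N(\om,i)=(\theta\om,\pi_\om(i))$. The measures
$$\mu^N_{\om,i}=N\mu_\om(\,\cdot\,\cap B^i_\om)$$
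define a weak solution $\mu^N$ over $\Omega_N$, of degree $c/N$. Forgetting $i$ is an isomorphism from $\mu^N$ to $\mu$. Hence $\mu^N$ and $\Omega_N$ are ergodic, and all our results apply over $\Omega_N$. If $\mu^N$ is $M$-divisible, then $\mu$ is $NM$-divisible and $(\mu^N)^M$ is identified with $\mu^{NM}$.

\begin{lemma}\label{lemma:hull}
Suppose that $\mu$ is $N$-divisible, and that $N\ge3$ or $c<\infty$. Then $\mu_\om$ a.s.\ has compact support in $E$. The convex hulls of the supports of $\mu_\om$ and of $\mu^N_{\om,i}$ are covering segments, over $\Omega$ and $\Omega_N$ respectively.
\end{lemma}

\begin{proof}
If a measure has compact support $K$, its image under $\varphi_\om$ has support $\varphi_\om(K)$. So the event of $\Omega_N$ on which $\mu^N_{\om,i}$ has compact support is mapped into itself by $\theta_N$. It contains $\{1<i<N\}$, and is almost sure if $c<\infty$. By ergodicity it is almost sure in both cases. Finally, the image of the hull of $K$ is an interval containing $\varphi_\om(K)$.
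\end{proof}

\subsection{Growth of intervals}
Fix $\om$ such that (\ref{eq:inv}) holds along its orbit. For a segment $U$, write $U_n=\varphi^n_\om(U)$ and $\mu_n=\mu_{\theta^n\om}$. The sets $(\varphi^n_\om)^{-1}(U_n)$ increase with $n$ and have mass $\mu_n(U_n)$. We can thus define
\begin{equation}\label{eq:m}
m_\om(U)=\lim_{n\to\infty}\uparrow\mu_n(U_n)=\mu_\om\Bigl(\bigcup_{n\ge0}(\varphi^n_\om)^{-1}(U_n)\Bigr).
\end{equation}
This quantity is jointly measurable in $\om$ and the endpoints of $U$. It is non-decreasing and subadditive in $U$, and $m_{\theta\om}(\varphi_\om(U))=m_\om(U)$. We call $U$ \emph{full} if $m_\om(U)=1$.

\begin{lemma}\label{lemma:half}
Almost surely, every segment $U$ such that $m_\om(U)>1/2$ is full.
\end{lemma}

\begin{proof}
For rational $s\in(1/2,1)$, let
$$C^s=\bigl\{(\om,x);\ \mu_\om((-\infty,x])>1-s\mbox{ and }\mu_\om([x,\infty))>1-s\bigr\}.$$
Then $\mu(C^s)\ge2s-1>0$, and any interval of $\mu_\om$-mass at least $s$ contains the section $C^s_\om$. By ergodicity, for almost every $\om$ and $\mu_\om$-a.e.\ $x$, the orbit of $(\om,x)$ visits each $C^s$ infinitely often. Fix such an $\om$, and a segment with $m_\om(U)>s$ for some $s$. For all large $n$ we have $U_n\supseteq C^s_{\theta^n\om}$. Hence $\mu_\om$-a.e.\ $x$ belongs to the union in (\ref{eq:m}).
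\end{proof}

We say that $\mu$ is \emph{exact} if $c=\infty$ and, a.s., every segment of positive mass is full. The following alternative is the key to all that follows.

\begin{proposition}\label{pro:structure}
Suppose that $c\ge2$ and that $\mu$ is not $2$-divisible. Then $\mu$ is either exact or $N$-divisible for some $N\ge3$. In both cases, a.s., every segment of mass greater than $1/3$ is full.
\end{proposition}

\begin{proof}
\emph{Step 1. Almost surely, if two intersecting segments $U$ and $V$ are not full, neither is $U\cup V$.}

By Lemma \ref{lemma:half}, $m_\om(U)$ and $m_\om(V)$ are at most $1/2$. If $c$ is finite and odd, they are multiples of $1/c$, so their sum is less than $1$ and we are done. Otherwise, $L_\om=(-\infty,q_\om(1/2)]$ has mass $1/2$. For a Borel set $W$, put
$$\rho_\om(W)=\mu_\om(W\triangle L_\om)\wedge\mu_\om(W\triangle L_\om^c),\qquad e(\om)=\rho_\om\bigl(\varphi_\om^{-1}(L_{\theta\om})\bigr).$$
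Since $\mu$ is not $2$-divisible, $\esp{e}>0$. By Birkhoff's Theorem, a.s., $e(\theta^n\om)$ does not tend to $0$. Fix such an $\om$, and suppose that
$$\delta_n:=1-\mu_n(U_n\cup V_n)\longrightarrow0.$$
Both $U_n$ and $V_n$ have mass in $[1/2-\delta_n,1/2]$. For large $n$ neither contains the other, so $U_n$ contains an endpoint of the segment $U_n\cup V_n$. Extending $U_n$ to a half-line beyond that endpoint adds mass at most $\delta_n$. This half-line has mass within $\delta_n$ of $1/2$, and is comparable for inclusion with $L_{\theta^n\om}$ or with its complement. Thus $\rho_{\theta^n\om}(U_n)\le2\delta_n$.

The preimage of $U_{n+1}$ under $\varphi_{\theta^n\om}$ contains $U_n$, and exceeds it by the mass $\mu_{n+1}(U_{n+1})-\mu_n(U_n)$. The triangle inequality and (\ref{eq:inv}) give
$$e(\theta^n\om)\le2\delta_n+\bigl(\mu_{n+1}(U_{n+1})-\mu_n(U_n)\bigr)+2\delta_{n+1}\longrightarrow0,$$
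a contradiction.

\emph{Step 2.} Write $x\sim_\om y$ if the segment with endpoints $x$ and $y$ is not full. This relation is reflexive because atoms have mass at most $1/2$, and transitive by Step 1. Its classes are intervals. Each class is an increasing union of segments that are not full, so it has mass at most $1/2$. The segment between $\varphi_\om(x)$ and $\varphi_\om(y)$ lies in the image of the segment between $x$ and $y$. Therefore $\varphi_\om$ maps each class into a class.

Let $w(\om,x)$ be the mass of the class of $x$. It is measurable and satisfies $w\circ T\ge w$, so it is $\mu$-a.e.\ equal to a constant $w\le1/2$. Almost surely, then, every class has mass $0$ or $w$. A segment that is not full lies within a class, and so has mass at most $w$.

If $w=0$, all classes are null and $\mu$ is exact. If $w>0$, then $\mu_\om$ is carried by $N=1/w$ classes of mass $w$. By (\ref{eq:inv}), each of them is mapped into a class of mass $w$, and no two are mapped into the same one. Hence $\mu$ is $N$-divisible. As $N\ge2$ and $\mu$ is not $2$-divisible, we have $N\ge3$ and $w\le1/3$.
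\end{proof}

\subsection{Coding}
We now show that a solution which cannot be halved generates many others, in the way a horseshoe does.

\begin{proposition}\label{pro:coding}
Suppose that $\mu$ is $N$-divisible for some $N\ge1$, and that $\mu^N$ has degree at least $2$ and is not $2$-divisible. Let $d\in\N^*$. There exist $A\in\F$ of positive probability and, for $\om\in A$, pairwise disjoint random segments $I^{i,j}_\om$, $1\le i\le N$, $1\le j\le d$, with the following property. For every extension $\Omega'$ of $\Omega_N$ and every r.v.\ $\ell:\Omega'\to\{1,\dots,d\}$, equation (\ref{eq:rec}) has a solution $X$ on $\Omega'$ such that
$$X(\om')\in I_\om^{i,\ell(\om')}\quad\mbox{whenever $\om'$ lies above $(\om,i)$ with $\om\in A$.}$$
In particular, $\Deg(\varphi)$ contains every multiple of $N$.
\end{proposition}

\begin{proof}
For $\alpha=(\om,i)\in\Omega_N$, let $x_1\le x_2\le x_3$ be the quantiles of $\mu^N_\alpha$ of orders $1/10$, $1/2$ and $9/10$, and let $J_\alpha=[x_1,x_3]\subseteq B^i_\om$. The two parts $[x_1,x_2]$ and $[x_2,x_3]$ have $\mu^N_\alpha$-mass at least $2/5$. By Proposition \ref{pro:structure} they are full for $\mu^N$, and in particular they are not points. Any segment of $\mu^N_\alpha$-mass greater than $9/10$ contains $J_\alpha$. Consequently, a.s.\ for all large $n$, the image of each part under $\varphi^n_\om$ contains $J_{\theta_N^n\alpha}$.

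Say that there are $k$ crossings at time $n$ if $J_\alpha$ contains $k$ segments with disjoint interiors whose images under $\varphi_\om^n$ all contain $J_{\theta_N^n\alpha}$. By the intermediate value theorem, each of these segments contains two segments with disjoint interiors whose images contain, respectively, the two parts of $J_{\theta_N^n\alpha}$. So there are $2k$ crossings at all sufficiently large times. By induction, the number of crossings tends a.s.\ to infinity.

When there are $2d$ crossings at time $n$, picking one point in each of them, from left to right, gives points $u_1<v_1<\dots<u_d<v_d$ of $J_\alpha$ such that
$$\varphi^n_\om(u_j)=\min J_{\theta_N^n\alpha},\qquad\varphi^n_\om(v_j)=\max J_{\theta_N^n\alpha}.$$
We take each of these points in turn as small as possible. Choose $n_0$ such that, with positive probability, they exist for all $n\ge n_0$ and all $i$. Within that event, choose $A$ with return time $r\ge n_0$, and let $I^{i,j}_\om=[u_j,v_j]$ for $n=r(\om)$. These segments are disjoint, because the blocks are.

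On the part of $\Omega'$ above $A$, apply Lemma \ref{lemma:up} to the induced recursion, with the segment $J_\alpha$ and the points $u_{\ell(\om')}\le v_{\ell(\om')}$. Extending the resulting solution to $\Omega'$ gives $X$.

Finally, let $\Omega'=\Omega_N\times\{1,\dots,d\}$ be the ergodic extension given by Lemma \ref{lemma:dye}, and let $\ell$ be the last coordinate. The law of $(\om,X)$ is ergodic, and has exactly $Nd$ atoms above each $\om\in A$. Its degree is therefore $Nd$.
\end{proof}

\section{Finite extensions}
\label{sec:finite}

The first question of the introduction can now be settled.

\begin{theorem}\label{thm:exist}
Under \emph{(H1)} and \emph{(H2)}, if (\ref{eq:rec}) has a weak solution, it has a finite solution of degree $1$ or $2$. In particular, if the weak solution is unique, its degree is at most $2$.
\end{theorem}

\begin{proof}
Let $\mu$ be an ergodic weak solution. If $\mu$ is $4$-divisible, Lemma \ref{lemma:hull} provides a covering segment over $\Omega$, and Lemma \ref{lemma:two} applies. Otherwise, there is $N\in\{1,2\}$ such that $\mu$ is $N$-divisible and $\mu^N$ is not $2$-divisible. Either $\mu^N$ has degree $1$, or Proposition \ref{pro:coding} applies. In both cases $N\in\Deg(\varphi)$.
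\end{proof}

\subsection{Resolution on the original space}
The second point of the fibre is sometimes needed (see Example 1), but only in a very particular situation.

\begin{proposition}\label{pro:original}
Suppose that a weak solution exists.
\begin{itemize}
\item[(i)] If some ergodic weak solution of degree at least $2$ is not $2$-divisible, for instance if its degree is odd, then (\ref{eq:rec}) has a continuum of solutions on $\Omega$.
\item[(ii)] If (\ref{eq:rec}) has no solution on $\Omega$, there are r.v.'s $a<b$ such that $\{a,b\}$ carries a solution of degree $2$, $\varphi$ maps $(a,b)$ onto $(a\circ\theta,b\circ\theta)$, and every weak solution gives measure zero to $\{(\om,x);\,a(\om)<x<b(\om)\}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Apply Proposition \ref{pro:coding} with $N=1$, $d=2$ and $\Omega'=\Omega$. The solution determines $\ell$ on $A$, and $A$ has no atom.

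(ii) Covering segments exist, since the hull of a finite solution is one. By compactness, a decreasing sequence of covering segments has a covering intersection. Starting from any covering $J^1$, choose a covering $J^{n+1}\subseteq J^n$ that minimizes $\esp{\arctan|J|}$ up to $1/n$ among covering segments $J\subseteq J^n$, where $|J|$ is the length. The intersection $J=[a,b]$ of the $J^n$ is then a minimal covering segment, up to null events. The event $\{a=b\}$ is mapped into itself by $\theta$, and if it were almost sure, $a$ would solve (\ref{eq:rec}). So $a<b$ a.s.

If $u,v\in J$ are r.v.'s with $\varphi(u)=a\circ\theta$ and $\varphi(v)=b\circ\theta$, the segment between them is covering, hence $\{u,v\}=\{a,b\}$. Apply this to the smallest and largest preimages. It follows that $a\circ\theta$ and $b\circ\theta$ each have exactly one preimage in $J$, and that these preimages are the two endpoints. The uniform law on $\{a,b\}$ is thus a weak solution, and it is ergodic because $1\notin\Deg(\varphi)$. The image of $(a,b)$ is an interval that contains $(a\circ\theta,b\circ\theta)$ and avoids its endpoints, so the two are equal.

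If a weak solution charged $(a,b)$, one of its ergodic components would be carried by $(a,b)$. Identify this interval affinely with $(0,1)$, and apply Theorem \ref{thm:exist} with $E=(0,1)$. We get a finite solution inside $(a,b)$, whose hull contradicts the minimality of $J$.
\end{proof}

\subsection{Approximation of weak solutions}
A \emph{test function} is a bounded measurable map $h$ from $\Omega\times E$ to a Euclidean space that is continuous in $x$. Weak solutions are given the usual topology, generated by the maps $\mu\mapsto\mu(h)=\int h\,d\mu$.

\begin{theorem}\label{thm:dense}
Assume \emph{(H1)} and \emph{(H2)}, and let $\mu$ be an ergodic weak solution. For every test function $h$ and every $\varepsilon>0$, there is a finite solution $\nu$ such that $|\nu(h)-\mu(h)|<\varepsilon$. If $\mu$ is exact, $\nu$ can be taken of degree $1$. Consequently, the set of weak solutions is the closed convex hull of the finite solutions.
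\end{theorem}

\begin{proof}
We may assume that $c=\infty$ and $|h|\le1$. Each $F_\om$ is then continuous. Set
$$o_\delta(\om,x)=\sup\bigl\{|h(\om,y)-h(\om,x)|;\ y\in E,\ |F_\om(y)-F_\om(x)|<\delta\bigr\}.$$
The supremum can be taken over rational $y$, so $o_\delta$ is measurable. For $\mu_\om$-a.e.\ $x$, the function $F_\om$ takes the value $F_\om(x)$ only at $x$. At such points $o_\delta\to0$, and therefore
\begin{equation}\label{eq:osc}
\mu(o_\delta)\longrightarrow0\quad\mbox{as }\delta\to0.
\end{equation}

\emph{The exact case.} We build a solution that follows a typical trajectory of $\mu$ during most of each excursion from a rare event $A$. Choose $\eta\in(0,1/20)$ such that $\mu(o_{3\eta})<\varepsilon$. By the ergodic theorem, choose $L$ such that
$$f:=\Bigl|\frac1L\sum_{j=0}^{L-1}h\circ T^j-\mu(h)\Bigr|\quad\mbox{satisfies}\quad\mu(f)<\varepsilon.$$
Shifting a Birkhoff sum of $h$ by $j<L$ steps changes it by at most $2L$. Hence, for all $r$,
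\begin{equation}\label{eq:birk}
\Bigl|\sum_{k=0}^{r-1}\bigl(h\circ T^k-\mu(h)\bigr)\Bigr|\le2L+\sum_{k=0}^{r-1}f\circ T^k.
\end{equation}

Let $J_\om=[q_\om(1/10),q_\om(9/10)]$, and fix an integer $K>2/\eta$. Every segment of mass at least $\eta$ contains one of the segments $[q_\om(j/K),q_\om((j+1)/K)]$, $1\le j\le K-2$. These are finitely many, and all are full. So there are an integer $M$ and an event $G$ of positive probability such that
\begin{equation}\label{eq:good}
\varphi^M_\om(U)\supseteq J_{\theta^M\om}\quad\mbox{for all $\om\in G$ and all segments $U$ with }\mu_\om(U)\ge\eta.
\end{equation}
Choose $A\subseteq\theta^MG$ of positive probability, with return time $r>M$ and with $2(L+M)\pp[A]<\varepsilon$.

Fix $t\in[1/3,2/3]$. For $\om\in A$, set $n=r(\om)-M$, so that $\theta^n\om\in G$, and $x=q_\om(t)$. The function
$$y\longmapsto\mu_{\theta^n\om}\bigl(\varphi^n_\om([x,y])\bigr),\qquad y\ge x,$$
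is continuous, vanishes at $x$, and is at least $F_\om(y)-t$. Let $z$ and $y$ be the first points at which it equals $\eta$ and $2\eta$, respectively. Then $y\le q_\om(t+2\eta)$, so $[x,y]\subseteq J_\om$. Both $\varphi^n_\om([x,z])$ and $\varphi^n_\om([z,y])$ have mass at least $\eta$. By (\ref{eq:good}), there are $u\in[x,z]$ and $v\in[z,y]$ that $\varphi^r_\om$ maps to the left and right endpoints of $J_{\theta^r\om}$. Lemma \ref{lemma:up}, applied to the induced recursion, yields a solution $X^t$ on $\Omega$ such that $X^t\in[x,y]$ on $A$.

For $\om\in A$ and $k\le n$, the points $X^t(\theta^k\om)$ and $\varphi^k_\om(x)$ both lie in $\varphi^k_\om([x,y])$. This segment has mass at most $2\eta$, since the mass of the images does not decrease. The values of $h(\theta^k\om,\cdot)$ at the two points thus differ by at most $o_{3\eta}(T^k(\om,x))$. For $n<k<r$ they differ by at most $2$. With (\ref{eq:kac}) and (\ref{eq:birk}), the law $\nu^t$ of $(\om,X^t)$ satisfies
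$$|\nu^t(h)-\mu(h)|\le2(L+M)\pp[A]+R(t),$$
where, for $0<t<1$,
$$R(t)=\int_A\sum_{k=0}^{r-1}(o_{3\eta}+f)\bigl(T^k(\om,q_\om(t))\bigr)\,\pp(d\om).$$
The image of Lebesgue measure under $q_\om$ is $\mu_\om$. By (\ref{eq:inv}) and (\ref{eq:kac}),
$$\int_0^1R(t)\,dt=\mu(o_{3\eta}+f)<2\varepsilon.$$
Hence $R(t)<6\varepsilon$ for some $t\in[1/3,2/3]$, and $|\nu^t(h)-\mu(h)|<7\varepsilon$. As $\varepsilon$ is arbitrary, the exact case is proved.

\emph{The general case.} By Proposition \ref{pro:structure}, an ergodic solution of infinite degree is either exact or $N$-divisible for some $N\ge2$. Applying this repeatedly, we find that either $\mu^N$ is defined and exact for some $N$, or $\mu$ is $N$-divisible for arbitrarily large $N$.

In the first situation, the exact case over $\Omega_N$ approximates $\mu^N(h)=\mu(h)$ by a solution on $\Omega_N$. Its law on $\Omega\times E$ is a finite solution.

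In the second situation, take $N\ge3$ such that $\mu$ is $N$-divisible. Lemmas \ref{lemma:hull} and \ref{lemma:two} give a finite solution over $\Omega_N$ that is carried, above $(\om,i)$, by the hull of the support of $\mu^N_{\om,i}$. Let $\nu$ be its image on $\Omega\times E$, which is a finite solution. On each of these hulls $F_\om$ varies by at most $1/N$, so $|\nu(h)-\mu(h)|\le\mu(o_{2/N})$. We conclude by (\ref{eq:osc}).

The last assertion of the theorem follows from the ergodic decomposition.
\end{proof}

\section{Size of the extensions}
\label{sec:size}

We first give a recursion for which degree $1$ is missing. The phenomenon is that of \cite{OO}. We need the following precise form of it.

\medskip
\noindent\textbf{Example 1}\\
Apply Lemma \ref{lemma:dye} with $p$ uniform on the four maps $y\mapsto\pm y\pm1$. The group they generate acts by homeomorphisms on $[-\infty,+\infty]$, which we identify with $[-1,1]$ through $\tanh$. We obtain random homeomorphisms $\gamma_\om$ of $[-1,1]$, with $\gamma_\om(\pm1)=\pm\epsilon(\om)$ for some sign $\epsilon(\om)$.

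No weak solution charges the interior. Otherwise, an ergodic component would give, over $\tau$, a stationary real sequence $Y_n=\pm Y_0+W_n$, where $W_n$ has the law of a simple random walk at time $n$. The laws of the $W_n$ would be tight, which is false. On the endpoints, the uniform law is ergodic: over $\tau$, the successive pairs (current endpoint, translation) are independent and generate the $\sigma$-field. Any weak solution is absolutely continuous with respect to this one, hence equal to it. So $\gamma$ has a unique weak solution, and $\Deg(\gamma)=\{2\}$. We denote by $\hat\Omega$ the ergodic extension $\Omega\times\{-1,1\}$ with shift $(\om,\eta)\mapsto(\theta\om,\epsilon(\om)\eta)$.

\begin{theorem}\label{thm:degrees}
Fix an ergodic system satisfying \emph{(H1)} and an interval $E$. A non-empty set $S\subseteq\N^*$ equals $\Deg(\varphi)$ for some $\varphi$ satisfying \emph{(H2)} if and only if, for all $k\ge0$:
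\begin{itemize}
\item[\textbf{(S1)}] if $2^km\in S$ for some odd $m\ge3$, then $S$ contains all multiples of $2^k$;
\item[\textbf{(S2)}] if $2^k$ divides an element of $S$, then $2^k\in S$ or $2^{k+1}\in S$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\mu$ be a finite solution of degree $c$. Let $l$ be the largest integer such that $\mu$ is $2^j$-divisible for all $j\le l$, and let $N=2^l$, which divides $c$. Then $\mu^N$ is not $2$-divisible. If $c\neq N$, Proposition \ref{pro:coding} shows that $\Deg(\varphi)$ contains all multiples of $2^l$. When $c=2^km$ with $m\ge3$ odd, we have $c\ne N$ and $l\le k$, and (S1) follows.

Now let $2^k$ divide $c$. If $k>l$, then $c\ne N$ and $2^k\in\Deg(\varphi)$ by the above. If $k\le l$, then $\mu$ is $2^k$-divisible, and the hulls of the $2^k$ groups of atoms are pairwise disjoint. By Lemmas \ref{lemma:hull} and \ref{lemma:two}, they carry a solution of degree $1$ or $2$ over $\Omega_{2^k}$. Over $\Omega$, it has degree $2^k$ or $2^{k+1}$. This proves (S2).

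\emph{Sufficiency.} Let $\mathcal R$ be the family of sets that are realized on a compact interval over \emph{every} ergodic system satisfying (H1). Composing with a retraction onto a segment realizes them on any $E$. A constant map shows that $\{1\}\in\mathcal R$. Take an ergodic extension with three points per fibre, and interpolate affinely the corresponding random permutation of $\{1,2,3\}$. This map has a solution of degree $3$, so $\N^*\in\mathcal R$ by (S1). We use two operations.

(a) \emph{If $S\in\mathcal R$, then $\{1\}\cup2S$ and $\{2\}\cup2S$ belong to $\mathcal R$.}

Let $g_{\om,\eta}$ realize $S$ on $[3,4]$ over the system $\hat\Omega$ of Example 1. We define $\varphi_\om$ on $[-4,4]$. First set
$$\varphi_\om(\eta x)=\epsilon(\om)\,\eta\,g_{\om,\eta}(x\vee3),\qquad x\in[2,4],\ \eta=\pm1.$$
The set $\{|x|\ge2\}$ is mapped into $O=\{|x|\ge3\}$, so each ergodic weak solution is carried by $O$ or by $(-2,2)$. The map $(\om,x)\mapsto((\om,\operatorname{sgn}x),|x|)$ identifies those carried by $O$ with the ergodic weak solutions of $g$, because $\hat\Omega$ has only one invariant probability with marginal $\pp$. They contribute exactly the degrees $2S$.

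To obtain $\{1\}\cup2S$, let $\varphi_\om$ be affine on $[-2,2]$. This segment is covering, so it carries a solution. The slope has modulus at least $3/2$, so at most one point stays in the segment forever, and the only degree there is $1$.

To obtain $\{2\}\cup2S$, let $\varphi_\om=\gamma_\om$ on $[-1,1]$, and let $\varphi_\om$ be affine on $[-2,-1]$ and on $[1,2]$. For $1<|x|\le2$ we have $|\varphi_\om(x)|-1\ge2(|x|-1)$, so these points end up in $O$. The only solution carried by $(-2,2)$ is that of Example 1.

(b) \emph{If $S_n\in\mathcal R$ for all $n\ge0$, then $\{1\}\cup\bigcup_nS_n\in\mathcal R$.}

Realize $S_n$ on $I_n=[4^{-n}/2,4^{-n}]$, interpolate affinely in the gaps, and set $\varphi_\om(0)=0$. This is a continuous map of $[0,1]$. It is increasing on each gap, which it maps into the union of that gap and the two adjacent $I_n$. An ergodic weak solution is thus carried by $\{0\}$, by one $I_n$, or by one gap. In the last case $F_\om(x)$ is $T$-invariant, hence $\mu$-a.e.\ constant, and the degree is $1$.

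Now let $S$ satisfy (S1) and (S2), and differ from $\{1\}$ and $\N^*$. By (S1), it has no odd element other than $1$. The set $S'=\{c;\,2c\in S\}$ is non-empty and satisfies (S1) and (S2). By (S2) with $k=0$, $S$ equals $\{1\}\cup2S'$ or $\{2\}\cup2S'$. So $S'\in\mathcal R$ implies $S\in\mathcal R$, by (a). If $S$ is finite, or contains an integer that is not a power of two, iterating $S\mapsto S'$ leads to $\{1\}$ or $\N^*$, and $S\in\mathcal R$.

There remains the case of an infinite set of powers of two. Replacing $S$ by $S'$ if necessary, we may assume that $1\in S$. The finite sets $S\cap[1,c]$, $c\in S$, satisfy (S1) and (S2), and (b) shows that their union $S$ belongs to $\mathcal R$.
\end{proof}

A deterministic map of a compact interval has positive entropy if and only if it has a period that is not a power of two (Bowen, Franks and Misiurewicz; see \cite[Theorem 4.58]{Ruette}). This part of the classical picture is unchanged. Recall that the entropy of $\mu$ relative to the input is the supremum, over finite partitions $\mathcal P$ of $\Omega\times E$, of $\lim_n\frac1nH_\mu\bigl(\bigvee_{k<n}T^{-k}\mathcal P\,|\,\F\bigr)$.

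\begin{cor}
Under \emph{(H1)} and \emph{(H2)}, some ergodic weak solution has positive relative entropy if and only if $\Deg(\varphi)$ contains an integer that is not a power of two.
\end{cor}

\begin{proof}
Suppose first that Proposition \ref{pro:coding} applies to some $\mu$ and $N$. Then $3N\in\Deg(\varphi)$. Take also $d=2$, let $\Omega'$ be the product of $\Omega_N$ with the fair Bernoulli shift on $\{1,2\}^\Z$, which is ergodic, and let $\ell$ be the coordinate at time $0$. Given $\om$, the position of $X$ at the successive visits to $A$ reveals independent fair bits. The law of $(\om,X)$ thus has relative entropy at least $\pp[A]\log2$.

Otherwise, each ergodic weak solution either has degree a power of two, or is $2^l$-divisible for all $l$. A partition into blocks that are permuted has relative entropy zero, since $\om$ and the initial block determine all later blocks. In both cases the dyadic partitions increase and, together with $\F$, generate the whole $\sigma$-field modulo $\mu$. So the relative entropy is zero.
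\end{proof}

\section{A queue with workload-dependent requests}
\label{sec:queue}

Consider a single server queue with inter-arrival times $\xi\circ\theta^n$, in which impatience is gradual. A customer who finds the workload $x$ submits an amount of work $\sigma_\om(x)$, which is continuous in $x$ and satisfies
$$0\le\sigma_\om(x)\le\bar\sigma(\om)\mathbf 1_{\{x\le D(\om)\}}.$$
We assume that $\bar\sigma$, $D$ and $\xi$ are non-negative and integrable, that $\esp{\xi}>0$, and that (H1) holds. No condition is put on the load. The workload is driven by the map
$$\varphi_\om(x)=[x+\sigma_\om(x)-\xi(\om)]^+,\qquad x\in\R_+,$$
which is not monotonic in general. As in \cite{Moyal}, it is dominated by the non-decreasing map $\psi(x)=[x\vee(\bar\sigma+D)-\xi]^+$, and the a.s.\ finite r.v.
$$Z=\Bigl[\sup_{i\ge1}\Bigl((\bar\sigma+D)\circ\theta^{-i}-\sum_{j=1}^i\xi\circ\theta^{-j}\Bigr)\Bigr]^+$$
satisfies $Z\circ\theta=\psi(Z)$. The backwards scheme of \cite{Moyal}, started from $[0,Z]$, gives the decreasing intersection of segments
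$$H_\om=\bigcap_{n\ge1}\varphi^n_{\theta^{-n}\om}\bigl([0,Z(\theta^{-n}\om)]\bigr).$$
By compactness, $\varphi_\om(H_\om)=H_{\theta\om}$. So $H$ is covering even when it is infinite, and the forwards scheme can be run inside it.

\begin{proposition}
This queue has a stationary workload on an extension with at most two points per fibre, obtained by applying Lemma \ref{lemma:two} to $H$. Every ergodic weak stationary workload is a limit of finite ones. The possible sets of degrees are exactly the non-empty sets satisfying \emph{(S1)} and \emph{(S2)}, and all of them occur with $\xi=1$ and $\bar\sigma=D=2$.
\end{proposition}

\begin{proof}
In view of Theorems \ref{thm:dense} and \ref{thm:degrees}, only the realization remains to be checked. Let $g$ realize the given set on $[0,1]$, and take $\sigma_\om(x)=[g_\om(x\wedge1)+1-x]^+$. Then $\varphi_\om(x)=g_\om(x\wedge1)\vee(x-1)$. Every trajectory enters $[0,1]$, where $\varphi=g$, so the two recursions have the same weak solutions.
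\end{proof}

Our last two examples show that neither continuity nor dimension one can be dropped. Degrees are defined as in Lemma \ref{lemma:degree}, which uses neither assumption.

\medskip
\noindent\textbf{Example 2}\\
Take the usual queue with impatient customers, with $\xi=D=1$ and a constant irrational service time $s>1$, so that $\varphi(x)=x+s\mathbf 1_{\{x\le1\}}-1$. The uniform law on $(0,s]$ gives a weak solution. Suppose that there is a solution of finite degree $c$, and let $f(\om)$ be the product of the numbers $e^{2i\pi x/s}$ over its atoms $x$. Since $\varphi(x)\equiv x-1$ modulo $s$, we get $f\circ\theta=e^{-2i\pi c/s}f$. Hence there is no finite solution when $\theta$ is weakly mixing.

\medskip
\noindent\textbf{Example 3}\\
Let $\zeta$ be a complex number of modulus one that is not a root of unity. Apply Lemma \ref{lemma:dye} with $p$ uniform on the four maps $z\mapsto\zeta^jz\pm1$, $j\in\{0,1\}$. They act by homeomorphisms on the closed disc obtained by adding a circle at infinity to $\mathbb C$, and the uniform law on this circle gives a weak solution. As in Example 1, no weak solution charges $\mathbb C$. Indeed, a sum of $n$ unit vectors with independent signs has second moment $n$ and fourth moment at most $3n^2$, so these sums are not tight.

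Suppose that the circle carries a solution of finite degree $c$. The product $f$ of its atoms satisfies $|f|=1$ and
$$\esp{(f\circ\tau^n)\,\bar f\,\zeta^{-c(j_0+\dots+j_{n-1})}}=1\quad\mbox{for all }n,$$
where $j_k$ is the exponent in $\kappa\circ\tau^k$. If $f$ is replaced by a bounded function of finitely many of the $\kappa\circ\tau^k$, this expectation tends to $0$, because $|1+\zeta^c|<2$. Approximating $f$ in $L^2$ by such functions gives a contradiction. So this continuous recursion on the disc has no finite solution.

\end{document}
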